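# Combining Sampling Techniques under Smooth Convex Losses: A Sharp Guarantee for the Balance Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

The balance heuristic is the standard way to combine independent samples from several distributions. Veach and Guibas proved that, for a non-negative integrand, its variance is within an additive term of the variance of any non-negative weighting. Under the same hypotheses, we prove such a guarantee for every smooth convex loss at once. If the integral is $I$, the smallest sample count is $m$, and the loss has a $K$-Lipschitz derivative, then the excess expected loss is at most $KI^2/(4m)$. The variance may be infinite. The quadratic case implies the theorem of Veach and Guibas. The constant $1/4$ is optimal for every allocation of samples to two or more techniques, and no other estimator computed from the same samples achieves a smaller one over this class of losses. We also show that the $L^r$ error, for each finite $r\ge1$, and the expected shortfall of the error, at each fixed level, exceed those of any non-negative weighting by $O(I/\sqrt m)$. This order is optimal.

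**Additional Keywords:** Monte Carlo, multiple importance sampling, convex order, heavy tails, rendering.

## 1 Introduction

A Monte Carlo renderer usually has several ways to sample the same integral, and it must decide what weight each sample receives. Veach and Guibas [16] proposed the *balance heuristic* for this purpose. Their main theorem states that no non-negative weighting has much lower variance, even one chosen with full knowledge of the integrand.

Variance is only one way to judge an estimator, and in rendering it is often dominated by rare, very bright samples. We may care more about the typical error of a pixel, about a robust loss that discounts outliers, or about the worst one percent of outcomes. A variance comparison settles none of these questions. For example, stratification with proportional allocation never increases variance, yet it can increase the mean absolute error [5]. It is therefore conceivable that each loss calls for its own weights.

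In this paper we show that one choice is nearly optimal for all smooth convex losses, provided that the samples are independent and the integrand and competing weights are non-negative. That choice is the balance heuristic. The generality costs nothing, since our bound for the squared error is never larger than the original one. We also determine the best constant that any estimator can guarantee for this class of losses, and find that the balance heuristic attains it. To our knowledge, earlier comparisons with arbitrary weights at fixed sample counts concern only the second moment, or upper bounds expressed through it.

Sec. 2 fixes the model and recalls the known results. Sec. 3 states our theorems, which are proved in App. A. Sec. 4 works out two examples that show how large the additive terms must be. Sec. 5 discusses related work and open problems.

## 2 Multiple importance sampling

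### 2.1 The multi-sample model

Let $f\ge0$ be a function on a $\sigma$-finite measure space $(\Omega,\mu)$, with
$$I=\int_\Omega f\,d\mu<\infty .$$
We are given $n\ge2$ probability densities $p_1,\dots,p_n$. From $p_i$ we draw $n_i\ge1$ samples $X_{i,j}$, and all samples are independent. Write
$$N=\sum_i n_i,\qquad m=\min_i n_i,\qquad q_i=n_ip_i,\qquad q=\sum_i q_i .$$
We assume that $f$ vanishes where $q$ does, and remove those points from $\Omega$.

A *weighting* is a family $w=(w_1,\dots,w_n)$ of measurable functions with $\sum_iw_i=1$, such that $w_i=0$ wherever $p_i=0$. Except in Sec. 3.4, we also require $w_i\ge0$. Each weighting defines an unbiased estimator
$$F_w=\sum_{i=1}^n\sum_{j=1}^{n_i}\frac{w_i(X_{i,j})f(X_{i,j})}{q_i(X_{i,j})}. \tag{1}$$
The balance heuristic is the weighting $b_i=q_i/q$. Its estimator is
$$\hat F=\sum_{i,j}y(X_{i,j}),\qquad\text{where } y=f/q. \tag{2}$$

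### 2.2 Guarantees for the variance

Theorem 1 of [16] states that every weighting satisfies
$$V[\hat F]\le V[F_w]+\Big(\frac1m-\frac1N\Big)I^2. \tag{3}$$

Owen and Zhou [12] and He and Owen [7] obtained further variance guarantees by using the $p_i$ as control variates with optimal coefficients. Kondapaneni et al. [8] found the weights of least variance. These depend on integrals involving $f$ and may be negative, in which case (3) can fail. Other work compares the variances of particular schemes [3, 11], tunes the sample counts [15], or corrects the weights using variance estimates [6].

### 2.3 An example: fireflies

Suppose that some region of path space can be reached by only one technique, say the first, and that $f^2/p_1$ is not integrable there. The region may carry an arbitrarily small fraction of the light. It shows up in the image as an occasional bright pixel, or *firefly*.

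Every weighting has $w_1=1$ on this region, so every weighting has infinite variance. Inequality (3) then reads $\infty\le\infty$, and minimizing variance does not distinguish between weights. Yet the mean absolute error is finite, and it still depends on how the rest of the domain is weighted. We would like a guarantee that remains informative here.

### 2.4 Our framework for comparing estimators

We judge an estimator $Z$ by its expected loss $E[\varphi(Z)]$. For $K>0$, we call $\varphi:\mathbb R\to\mathbb R$ a *$K$-smooth loss* if it is differentiable and
$$0\le\varphi'(z')-\varphi'(z)\le K(z'-z)\qquad\text{for all } z\le z'. \tag{4}$$
Thus $\varphi$ is convex with bounded curvature. It may be asymmetric, and it may depend on $I$. Examples include $(z-I)^2$, the Huber loss, and $\log\cosh(z-I)$. A convex function lies above an affine one, so $E[\varphi(Z)]$ is well defined in $(-\infty,\infty]$ whenever $Z$ is integrable.

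If each sample comes from an independently chosen random technique (the one-sample model of [16]), the comparison is easy. The balance estimator is then the conditional expectation of any weighted estimator given the sample positions, and the familiar Rao–Blackwell argument makes it optimal for all convex losses. With fixed counts $n_i$, this argument and its conclusion both fail. Our task is to find out by how much.

## 3 The balance heuristic under convex losses

### 3.1 Smooth losses

Our main result is the following.

**Theorem 1.** *In the model of Sec. 2.1, let $w$ be any non-negative weighting and let $\varphi$ be any $K$-smooth loss. Then*
$$E[\varphi(\hat F)]\le E[\varphi(F_w)]+\frac{K I^2}{4m}.$$

The weighting $w$ may be tailored to both $f$ and $\varphi$, while $\hat F$ uses the same weights in every case. The additive term does not depend on the densities or on the number of techniques.

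For $\varphi(z)=(z-I)^2$ we have $K=2$, and the additive term is $I^2/(2m)$. The term in (3) is $2(1-m/N)$ times as large, and $N\ge2m$. So Thm. 1 implies (3), with a strictly smaller constant unless there are exactly two techniques with equal counts.

To see what else has been gained, put
$$\Delta(t)=E[(\hat F-t)_+]-E[(F_w-t)_+].$$
This is the amount by which $\hat F$ is worse than $F_w$ at overshooting the level $t$. When the variances are finite, their difference is $2\int_0^\infty\Delta(t)\,dt$. A variance bound therefore permits $\hat F$ to be much worse at some levels, as long as it is much better at others. Thm. 1 excludes this:
$$\int_0^\infty \max(\Delta(t),0)\,dt\le\frac{I^2}{4m}. \tag{5}$$
To obtain (5), apply the theorem to the 1-smooth loss $\varphi(z)=\int_A(z-t)_+\,dt$, where $A=\{t\in[0,k]:\Delta(t)>0\}$, and let $k\to\infty$.

The proof of Thm. 1 changes $w$ into $b$ in $n$ steps. At each step one technique hands its excess weight to the others, and the increase in expected loss is bounded by a product of two masses. These products sum over the edges of a triangle-free graph, which is the source of the constant $1/4$.

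### 3.2 Arbitrary estimators: optimality

One might hope for a smaller gap from weights learned from the samples, from control variates, or from outlier rejection. To cover all such methods, let an *estimator* be any integrable function of the samples $X_{i,j}$, the values $f(X_{i,j})$, and optional independent random numbers. The rule may depend on the densities and counts, and it may be nonlinear or biased. It has no other access to $f$, and it does not depend on the loss.

**Theorem 2.** *Fix $n\ge2$, any counts $n_1,\dots,n_n$, and any $c<1/4$. There are densities $p_1,\dots,p_n$ on a finite set such that no estimator $G$ satisfies*
$$E[\varphi(G)]\le E[\varphi(F_w)]+\frac{cKI^2}{m}$$
*for all $f\ge0$, all non-negative weightings $w$, all $K>0$, and all $K$-smooth losses $\varphi$.*

Together, Thms. 1 and 2 show that the balance heuristic is exactly minimax for this problem, for every allocation of samples. This is a statement about the class of losses as a whole. A particular loss may admit a smaller constant.

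### 3.3 Other losses

Some useful losses have corners or unbounded curvature. Write $\|Z\|_r=E[|Z|^r]^{1/r}$. For $0<\alpha<1$, the *expected shortfall* of the error [13] is
$$\mathrm{ES}_\alpha[Z]=\min_{t\ge0}\Big\{t+\frac1\alpha E\big[(|Z-I|-t)_+\big]\Big\}.$$
This is the mean absolute error over the worst fraction $\alpha$ of outcomes. The error exceeds it with probability at most $\alpha$.

**Theorem 3.** *In the model of Sec. 2.1, let $w$ be any non-negative weighting, and put $\gamma=I/\sqrt{2m}$.*

*(a) Let $g:\mathbb R\to\mathbb R$ be convex, with right derivative $g'$. If $g'(\hat F)$ is square integrable, then*
$$E[g(\hat F)]\le E[g(F_w)]+\gamma\,V[g'(\hat F)]^{1/2}.$$

*(b) For $1\le r\le2$, we have $\|\hat F-I\|_r\le\|F_w-I\|_r+\gamma$.*

*(c) For $0<\alpha<1$, we have $\mathrm{ES}_\alpha[\hat F]\le \mathrm{ES}_\alpha[F_w]+\gamma/\sqrt\alpha$.*

Part (b) with $r=1$ gives the guarantee asked for in Sec. 2.3. Higher moments need a separate argument.

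**Theorem 4.** *In the model of Sec. 2.1, for any non-negative weighting $w$ and any $2<r<\infty$,*
$$\|\hat F-I\|_r\le\|F_w-I\|_r+3(r-1)\,8^{r-2}\,\frac{I}{\sqrt m}.$$

In all of these bounds the competitor's error has coefficient one. We have not optimized the constant in Thm. 4, but Sec. 4.2 shows that it must grow exponentially in $r$.

### 3.4 Negative weights and vector integrands

Our method also applies without sign conditions, at the price of a weaker bound. This covers the negative weights of [8], and losses defined on a color or on a whole image. Here $|\cdot|$ is the Euclidean norm.

**Theorem 5.** *Let the samples be as in Sec. 2.1, and let $f:\Omega\to\mathbb R^d$ have $\bar I=\int|f|\,d\mu<\infty$. Let $w$ be a weighting of arbitrary sign with each $w_if$ integrable. If $\varphi:\mathbb R^d\to\mathbb R$ is convex with a $K$-Lipschitz gradient, then*
$$E[\varphi(\hat F)]\le E[\varphi(F_w)]+\frac{K\bar I}{m}\int_\Omega\max_i|w_i-b_i|\;|f|\,d\mu .$$

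For non-negative weights the last term is at most $K\bar I^2/m$. We do not claim that this constant is sharp.

## 4 Examples

Both examples use $\Omega=\{0,1\}$ with counting measure, $f(0)=0$ and $f(1)=1$, so that $I=1$. The competitor is any weighting with $w_1(1)=1$.

### 4.1 One perfect technique

Take any counts, ordered so that $n_1=m$. Let $p_1(1)=1$, $p_2(1)=m/(2n_2)$, and $p_i(1)=0$ for $i>2$. Then $F_w=1$ has no error, whereas
$$\hat F=\frac{m+J}{3m/2},$$
where $J$ is binomial with mean $m/2$ and variance $\sigma^2\ge m/4$. The fourth central moment of $J$ is at most $\sigma^2+3\sigma^4\le7\sigma^4$. Hölder's inequality gives $E|J-m/2|\ge\sigma/\sqrt7$, and so
$$E|\hat F-1|\ge\frac1{8\sqrt m}.$$
Every $L^r$ error and every expected shortfall is at least the mean absolute error. Thus the order $I/\sqrt m$ in Thms. 3(b), 3(c) and 4 is necessary, for every allocation.

### 4.2 Two fireflies in one pixel

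Take two techniques with one sample each, and let $p_1(1)=\varepsilon$ and $p_2(1)=\varepsilon/2$, where $0<\varepsilon\le1/2$. The error of $F_w$ never exceeds $1/\varepsilon-1$. With probability $\varepsilon^2/2$ both samples land on the point 1, and then $\hat F$ has error $4/(3\varepsilon)-1$.

At the level $\alpha=\varepsilon^2/2$, this gives
$$\mathrm{ES}_\alpha[\hat F]-\mathrm{ES}_\alpha[F_w]\ge\frac1{3\sqrt{2\alpha}}.$$
So Thm. 3(c) is tight to within a factor of 3 in this case. If instead $r\ge16$ and $\varepsilon=e^{-r/16}$, then
$$\|\hat F-1\|_r-\|F_w-1\|_r\ge\frac1\varepsilon\Big(\frac43e^{-1/8}2^{-1/r}-1\Big)\ge\frac{e^{r/16}}{10}.$$
Hence any constant in Thm. 4 that is valid for all allocations grows exponentially in $r$.

## 5 Discussion

### 5.1 Conclusions

For independent samples and a non-negative integrand, little can be gained by designing non-negative weights for a particular smooth convex loss. The gain over the balance heuristic is at most $KI^2/(4m)$, however heavy the tails of the sample values are. No estimator built from the same samples has a better uniform guarantee.

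These bounds are additive, as is (3). When one technique is nearly perfect, as in Sec. 4.1, the relative gain from other weights can still be large.

### 5.2 Comments on related work

Goldstein, Rinott and Scarsini [5] compare Monte Carlo estimators under all convex losses, and their work is the closest to ours in spirit. They show that refining a stratification helps under extra assumptions such as monotonicity of the integrand, and that it need not help in general. We allow overlapping techniques and arbitrary non-negative integrands, and we bound the failure of the convex order as in (5).

Two recent papers consider criteria other than variance. Rowan and Khisti [14] show that the balance heuristic minimizes an upper bound on a resampling KL divergence, a bound that depends on the weights only through a second moment. Beh and Morio [2] choose a sampling density for a given loss through the Gaussian limit of the error. Our results compare the expected losses themselves, at every sample size.

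Several of our tools are classical. The lemma in App. A is a form of the size-bias construction for independent sums [4]. The bound for triangle-free graphs is a case of the theorem of Motzkin and Straus [10], and the smoothing used for Thm. 3 is Moreau's [9]. Hiding a bump at an unknown location, as we do for Thm. 2, is a standard device in lower bounds for integration [1].

### 5.3 Future work

Our proofs need independent samples, so they do not cover bidirectional path tracing with shared subpaths, or stratification within a technique. It would be useful to know which kinds of dependence preserve Thm. 1. The best constants in Thms. 3–5 also remain open.

## Appendix A Proofs

Integrals are over $\Omega$ with respect to $\mu$. In an expectation that appears inside an integral, the point $x$ is held fixed.

**Lemma.** *Let $v,v'$ be weightings. Put $S=F_{v'}$, $z_i=v_i'f/q_i$ (zero where $q_i=0$), and $S_i=S-z_i(X_{i,1})$. Let $\psi$ be a measurable function such that the product of $\psi(S)$ with each term of $F_v$ and of $F_{v'}$ is integrable. Then*
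$$E\big[\psi(S)(S-F_v)\big]=\sum_i\int (v_i'-v_i)\,f\;E\big[\psi(S_i+z_i(x))\big]. \tag{6}$$

*Proof.* The difference $S-F_v$ is the sum over $i,j$ of $(v_i'-v_i)f/q_i$ evaluated at $X_{i,j}$. The variable $S-z_i(X_{i,j})$ is independent of $X_{i,j}$ and has the law of $S_i$. By Fubini's theorem, the term $(i,j)$ therefore contributes $1/n_i$ times the $i$-th integral in (6). ∎

### Proof of Thm. 1

We may assume that $\varphi'$ is bounded. Otherwise, let $\varphi_k$ agree with $\varphi$ on $[-k,k]$ and follow its tangent lines outside that interval. These are $K$-smooth losses with bounded derivatives, and they increase to $\varphi$. Since $\varphi_1(\hat F)$ and $\varphi_1(F_w)$ are integrable, the general case follows by monotone convergence.

*A path from $w$ to $b$.* Let $u_i=w_i-b_i$, with positive and negative parts $u_i^+$ and $u_i^-$. Since $\sum_iu_i=0$, we may set $U=\sum_iu_i^+=\sum_iu_i^-$. Define
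$$a_{ik}=u_i^+u_k^-/U,$$
with $a_{ik}=0$ where $U=0$. This is the weight that technique $i$ will hand to technique $k$. It satisfies
$$a_{ii}=0,\qquad\sum_ka_{ik}=u_i^+,\qquad\sum_ia_{ik}=u_k^- .$$
For $s=0,\dots,n$, put
$$w_k^{(s)}=w_k-\mathbf 1_{\{k\le s\}}u_k^++\sum_{i\le s}a_{ik}.$$
These functions sum to one over $k$, and $w_k^{(s)}$ lies between $w_k$ and $b_k$ at every point. So each $w^{(s)}$ is a non-negative weighting. Also $w^{(0)}=w$ and $w^{(n)}=b$.

*The cost of one step.* Fix $s\ge1$, and use the notation of the lemma with $v=w^{(s-1)}$ and $v'=w^{(s)}$. Then $v'_s-v_s=-\sum_ka_{sk}$, and $v'_k-v_k=a_{sk}$ for $k\ne s$. Convexity and (6) give
$$
\begin{aligned}
E[\varphi(S)]-E[\varphi(F_v)]&\le E\big[\varphi'(S)(S-F_v)\big]\\
&=\sum_{k\ne s}\int a_{sk}\,f\;E\big[\varphi'(S_k+z_k(x))-\varphi'(S_s+z_s(x))\big].
\end{aligned}\tag{7}
$$

Consider a point $x$ with $a_{sk}(x)>0$. There $u_s>0$, so $q_s>0$ and $v'_s=b_s$, which gives $z_s(x)=y(x)$. Also $u_k<0$, so $v'_k\le b_k$, which gives $z_k(x)\le y(x)$. All sample values are non-negative, so $S_k\le S$ and $S_s\le S$. By the two inequalities in (4), the expectation inside the integral in (7) is at most
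$$E\big[\varphi'(S+y(x))-\varphi'(S_s+y(x))\big]\le K\,E[z_s(X_{s,1})]=\frac K{n_s}\int w_s^{(s)}f. \tag{8}$$

Define non-negative masses
$$\tau_{ii}=\int\min(w_i,b_i)\,f,\qquad\tau_{ik}=\int a_{ik}\,f\quad(i\ne k).$$
They sum to $I$, because $\sum_i\min(w_i,b_i)=1-U$ and $\sum_{i,k}a_{ik}=U$. Since $w_s-u_s^+=\min(w_s,b_s)$, we have $\int w_s^{(s)}f=\sum_{i\le s}\tau_{is}$. Substituting (8) into (7) and summing over $s$ yields
$$E[\varphi(\hat F)]-E[\varphi(F_w)]\le\frac Km\,P,\qquad\text{where } P=\sum_s\sum_{i\le s}\sum_{k\ne s}\tau_{is}\tau_{sk}. \tag{9}$$

*The total cost.* It remains to show that $P\le I^2/4$. Form a graph whose vertices are the pairs $(i,k)$, with masses $\tau_{ik}$. Draw an arc from $(i,s)$ to $(s,k)$ whenever $i\le s$ and $k\ne s$. Give the vertex $(i,k)$ rank $i$ if $i\ne k$, and rank $i-\frac12$ if $i=k$.

Every arc strictly increases the rank. Hence there are no loops, no two vertices are joined twice, and $P$ is the sum over edges of the product of the two endpoint masses. Moreover, all arcs leaving $(i,s)$ end at vertices of rank $s$, and no two such vertices are adjacent. In a triangle, the vertex of lowest rank would have arcs to two adjacent vertices. So the graph has no triangles.

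Choose a vertex whose set of neighbors $B$ has the largest total mass, and call this mass $\beta$. No edge lies inside $B$, so every edge has an endpoint outside $B$. The vertices outside $B$ have total mass $I-\beta$, and the neighbors of each have total mass at most $\beta$. Therefore
$$P\le(I-\beta)\beta\le I^2/4 .$$
Together with (9), this proves the theorem. ∎

### Proof of Thm. 2

Order the techniques so that $n_1=m$. Take a large integer $M>m^2$, and let $\Omega=\{0,1,\dots,M\}$ with counting measure. Put $\delta=M^{-1/2}$ and $\varepsilon=(1-\delta)/M$. Let $p_1(0)=\delta$, and $p_1(k)=\varepsilon$ for $k\ge1$. Every other technique always samples the point 0. We use the integrands
$$f_0=\mathbf 1_{\{0\}},\qquad f_k=\mathbf 1_{\{0,k\}}\quad(1\le k\le M),$$
whose integrals are 1 and 2 respectively.

Suppose that $G$ satisfies the stated inequality, which we use with $K=2$. Let $G_k$ be its output for $f_k$, with the same samples and random numbers for all $k$.

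The loss $\varphi(z)=\lambda z$ is allowed for every real $\lambda$, so $G$ must be unbiased. Thus $E[G_0]=1$, and $E[G_k]=2$ for $k\ge1$. For $f_0$, the weighting with $w_2(0)=1$ gives $F_w=1$ exactly. The loss $z^2$ then shows that $E[G_0^2]\le1+2c/m\le2$.

Now fix $k\ge1$. Let $J_x$ be the number of samples of technique 1 at the point $x$, and let $H_k$ be the event $J_k\ge1$. We write $E[Z;H]$ for $E[Z\mathbf 1_H]$. Outside $H_k$ the estimator receives the same data for $f_k$ as for $f_0$, so $G_k=G_0$ there. Unbiasedness gives
$$E[G_k;H_k]=1+E[G_0;H_k]. \tag{10}$$

As the competitor for $f_k$, take $w_1\equiv1$. Its estimator is
$$F=\frac{J_0}{m\delta}+\frac{J_k}{m\varepsilon}.$$
A union bound gives $E[J_0;H_k]\le m\delta(m-1)\varepsilon$, so
$$E[F;H_k]\le1+\frac{m-1}M. \tag{11}$$

Put $A=1/\delta$ and $L=1/(m\varepsilon)$, so that $A<L$. We have $F\le A$ outside $H_k$, and $F\ge L$ on $H_k$. Let $\varphi$ vanish on $(-\infty,A]$, equal $(z-A)^2$ on $[A,L]$, and follow its tangent line beyond $L$. This is a 2-smooth loss, and that tangent has slope $\kappa=2(L-A)$.

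Outside $H_k$ we have $\varphi(G_k)\ge0=\varphi(F)$. On $H_k$ we have $\varphi(G_k)-\varphi(F)\ge\kappa(G_k-F)$ by convexity. The assumed inequality with $I=2$, combined with (10) and (11), yields
$$\frac{8c}m\ge E[\varphi(G_k)]-E[\varphi(F)]\ge\kappa\Big(E[G_0;H_k]-\frac{m-1}M\Big). \tag{12}$$

Let $D=\sum_{k\ge1}\mathbf 1_{H_k}$ be the number of distinct non-zero points sampled. Then $0\le D\le m$, and the event $D<m$ has probability at most $\rho=m\delta+m^2/M$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge1}E[G_0;H_k]=m-E[G_0(m-D)]\ge m-m\sqrt{2\rho}.$$
Averaging (12) over $k$ gives
$$\frac{8c}m\ge\frac\kappa M\big(1-m\sqrt{2\rho}\big).$$
The right side does not depend on $G$, and it tends to $2/m$ as $M\to\infty$. Since $c<1/4$, this is a contradiction for large $M$. ∎

### Proof of Thm. 3

Let $g:\mathbb R\to\mathbb R$ be convex, with conjugate $g^*(\zeta)=\sup_z\{\zeta z-g(z)\}$. For $\lambda>0$, the Moreau envelope
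$$\varphi(z)=\min_a\{g(a)+\lambda(z-a)^2\}$$
is convex, has a $2\lambda$-Lipschitz derivative, and satisfies $\varphi\le g$ [9]. If $a$ attains the minimum, then for every real $\zeta$,
$$\zeta z-g^*(\zeta)\le g(a)+\zeta(z-a)\le\varphi(z)+\frac{\zeta^2}{4\lambda}.$$
Now let $z=\hat F$, and let $\zeta$ be a square integrable random variable. Thm. 1 gives $E[\varphi(\hat F)]\le E[g(F_w)]+\lambda\gamma^2$. Taking expectations and then the infimum over $\lambda$, we obtain
$$E[\zeta\hat F-g^*(\zeta)]\le E[g(F_w)]+\gamma\|\zeta\|_2, \tag{13}$$
whenever the left side is defined.

(a) The two estimators have the same mean, so we may subtract a linear function from $g$ to make $E[g'(\hat F)]=0$. Take $\zeta=g'(\hat F)$. Then $\zeta\hat F-g^*(\zeta)=g(\hat F)$, and (13) is the claim.

(b) The case $r=1$ follows from (a) with $g(z)=|z-I|$. For $1<r\le2$, let $r'=r/(r-1)\ge2$. We may assume that $\|F_w-I\|_r$ is finite. For any $\rho>\|F_w-I\|_r$, take
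$$g(z)=\frac{|z-I|^r}{r\rho^{r-1}},\qquad g^*(\zeta)=I\zeta+\frac{\rho|\zeta|^{r'}}{r'}.$$
If $\zeta$ is bounded and $\|\zeta\|_{r'}\le1$, then $\|\zeta\|_2\le1$, and (13) gives
$$E[\zeta(\hat F-I)]\le\frac\rho{r'}+\frac\rho r+\gamma=\rho+\gamma .$$
The supremum of the left side over such $\zeta$ is $\|\hat F-I\|_r$. Now let $\rho$ decrease to $\|F_w-I\|_r$.

(c) There is a random variable $\xi$ with
$$0\le\xi\le1/\alpha,\qquad E[\xi]=1,\qquad E\big[\xi\,|\hat F-I|\big]=\mathrm{ES}_\alpha[\hat F].$$
It equals $1/\alpha$ where the error is above its $(1-\alpha)$-quantile, zero where the error is below it, and a suitable constant where they are equal. Put $\zeta=\xi\operatorname{sgn}(\hat F-I)$, so that $E|\zeta|\le1$ and $E[\zeta^2]\le1/\alpha$.

For $t\ge0$, take $g(z)=(|z-I|-t)_+/\alpha$. Its conjugate is $I\zeta+t|\zeta|$ for $|\zeta|\le1/\alpha$. By (13),
$$\mathrm{ES}_\alpha[\hat F]\le t+E[g(F_w)]+\gamma/\sqrt\alpha .$$
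Minimizing over $t$ completes the proof. ∎

### Proof of Thm. 4

The case $I=0$ is trivial, so scale $f$ to make $I=1$. Put $R=\|\hat F-1\|_r$ and $R_w=\|F_w-1\|_r$. We may assume that $R_w<\infty$ and $R\ge m^{-1/2}$, since otherwise there is nothing to prove. Let
$$Y_{i,j}=y(X_{i,j}),\qquad\nu_i=E[Y_{i,1}],\qquad T=\sum_{i,j}E[Y_{i,j}^r]=\int qy^r=\int fy^{r-1}.$$
Since $\sum_in_i\nu_i=1$, we have $\nu_i\le1/m$.

*Bounding $T$.* At each point, $y$ is the average of the values $w_if/q_i$ with weights $b_i$. Jensen's inequality shows that $T$ is at most the sum of the $r$-th moments of the terms of $F_w$. Those terms are non-negative, so $T\le E[F_w^r]<\infty$. In particular $R<\infty$.

Let $\xi_{i,j}=Y_{i,j}-Y'_{i,j}$, where $Y'$ is an independent copy of the array $Y$. The $\xi_{i,j}$ are independent and symmetric, and
$$\sum_{i,j}E|Y_{i,j}-\nu_i|^r\le\sum_{i,j}E|\xi_{i,j}|^r\le E\Big[\Big(\sum_{i,j}\xi_{i,j}^2\Big)^{r/2}\Big]\le E\Big|\sum_{i,j}\xi_{i,j}\Big|^r\le(2R)^r.$$
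The first and third steps are Jensen's inequality, conditional on $Y$ and on the magnitudes $|\xi_{i,j}|$ respectively. Minkowski's inequality now gives
$$T^{1/r}\le2R+\Big(\sum_in_i\nu_i^r\Big)^{1/r}\le2R+m^{-(r-1)/r}\le3R. \tag{14}$$

*Linearizing the norm.* Let $\psi(z)=\operatorname{sgn}(z-1)|z-1|^{r-1}$ and $S_i=\hat F-Y_{i,1}$, and define
$$h_i(x)=E\big[\psi(\hat F+y(x))-\psi(S_i+y(x))\big]\ge0 .$$
We have $E[\psi(\hat F)(\hat F-1)]=R^r$, while Hölder's inequality gives $E[\psi(\hat F)(F_w-1)]\le R^{r-1}R_w$. Hölder's inequality also supplies the integrability needed for the lemma with $v=w$ and $v'=b$. Using $\sum_i(w_i-b_i)=0$, we get
$$R^{r-1}(R-R_w)\le E\big[\psi(\hat F)(\hat F-F_w)\big]=\int f\sum_i(w_i-b_i)h_i\le\int f\max_ih_i. \tag{15}$$

*Bounding $h_i$.* If $\nu_i=0$ then $h_i=0$. Otherwise write $Y=Y_{i,1}$. By the mean value theorem,
$$h_i(x)\le(r-1)\,E\big[Y\,(|S_i-1|+Y+y(x))^{r-2}\big].$$
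The variable $S_i+\nu_i-1$ is a conditional expectation of $\hat F-1$, so $\|S_i-1\|_r\le R+1/m\le2R$.

Pass to the probability measure with density $Y/\nu_i$. This leaves the law of $S_i$ unchanged, because $S_i$ is independent of $Y$. Bound the moment of order $r-2$ by the $L^{r-1}$ norm for this measure, and apply Minkowski's inequality. The result is
$$h_i(x)\le(r-1)\,\nu_i\Big(2R+\big(E[Y^r]/\nu_i\big)^{1/(r-1)}+y(x)\Big)^{r-2}.$$
With the other quantities fixed, the right side increases with $\nu_i$. Indeed, moving $\nu_i$ inside the bracket leaves only positive powers of it. Since $\nu_i\le1/m$ and $E[Y^r]\le T/m$,
$$h_i(x)\le\frac{r-1}m\big(2R+T^{1/(r-1)}+y(x)\big)^{r-2}.$$

*Conclusion.* Under the probability measure $f\,d\mu$, the function $y$ has $L^{r-1}$ norm $T^{1/(r-1)}$. The same two norm inequalities, applied in (15), give
$$R^{r-1}(R-R_w)\le\frac{r-1}m\big(2R+2T^{1/(r-1)}\big)^{r-2}.$$
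Put $\theta=\max(1,3R)^{1/(r-1)}$. By (14) we have $T^{1/(r-1)}\le3R\theta$, so the bracket is at most $8R\theta$. Since $\theta^{r-2}\le\max(1,3R)$ and $R\ge m^{-1/2}$,
$$R-R_w\le(r-1)\,8^{r-2}\max\Big(\frac1{mR},\frac3m\Big)\le\frac{3(r-1)\,8^{r-2}}{\sqrt m}.$$
This is the stated bound. ∎

### Proof of Thm. 5

We first reduce to bounded gradients. For $k>|\nabla\varphi(0)|$, let $\varphi_k(z)=\inf_a\{\varphi(a)+k|z-a|\}$. These functions are convex and $k$-Lipschitz, and they increase to $\varphi$. The conjugate of $\varphi_k$ is $\varphi^*$ restricted to the ball of radius $k$. It is therefore $1/K$-strongly convex, which means that $\nabla\varphi_k$ is $K$-Lipschitz. By monotone convergence, we may assume that $\nabla\varphi$ is bounded.

The proof of the lemma uses no sign conditions, and it applies to vector integrands with inner products in place of products. Take $v=w$, $v'=b$ and $\psi=\nabla\varphi$, and put
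$$h_i(x)=E\big[\nabla\varphi(\hat F+y(x))-\nabla\varphi(S_i+y(x))\big].$$
Convexity, the lemma, and $\sum_i(w_i-b_i)=0$ give
$$E[\varphi(\hat F)]-E[\varphi(F_w)]\le\int\sum_i(w_i-b_i)\,\langle f,h_i\rangle .$$
Finally,
$$|h_i(x)|\le K\,E|y(X_{i,1})|=\frac K{n_i}\int b_i|f|,$$
so $\sum_i|h_i(x)|\le K\bar I/m$ for every $x$. The stated bound follows. ∎
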